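# The Approximation Threshold of Bilevel Coherent Risk Programming with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel risk programs model a decision maker who expects to re-optimize her risk measure after receiving partial information. They are known to be $\mathcal{NP}$-hard. This paper determines how well they can be approximated when the feasible set is bounded, total costs are nonnegative, and the coherent risk measure $\rho$ is law invariant and can be evaluated in polynomial time. Unless $\mathcal P=\mathcal{NP}$, the threshold is exactly the worst-case ratio $\kappa(\rho)$ of a naive planner, who ignores the time inconsistency. This ratio is finite if and only if $\rho$ is equivalent, on nonnegative costs, to an $L^p$ norm. It equals $1+\gamma$ for mean-semideviation with weight $\gamma$ and $1/\alpha$ for average value at risk with tail probability $\alpha$, and it is infinite for the proportional-hazard measures and entropic value at risk. With $T$ decision stages, the first two thresholds, for estimating the optimal value, become $(1+\gamma)^{T-2}$ and $\alpha^{-(T-2)}$.

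## 1 Introduction

We study the extended two-stage model of Eckstein [4]. A *tree* $\mathcal T$ is a finite space $\Omega$ of sample paths with positive rational probabilities, together with a partition $\mathcal S$ of $\Omega$ into scenarios. Decisions are made three times:

- $x_1$ is chosen at the outset, subject to $A_{11}x_1\le b_1$.
- $x_2(S)$ is chosen once the scenario $S$ is known, subject to $A_{21}(S)x_1+A_{22}(S)x_2(S)\le b_2(S)$.
- $x_3(\omega)$ is chosen once the path $\omega\in S$ is known, subject to $A_{31}(\omega)x_1+A_{32}(\omega)x_2(S)+A_{33}(\omega)x_3(\omega)\le b_3(\omega)$.

A *plan* $x$ is a feasible choice of all these vectors. Its total cost is the random variable
$$Z(x)(\omega)=c_1^\top x_1+c_2(S)^\top x_2(S)+c_3(\omega)^\top x_3(\omega),\qquad \omega\in S .$$

Throughout, $\rho$ is a *law-invariant coherent risk measure*. That is, it assigns a real number to each random variable on each finite space with rational probabilities, this number depends only on the distribution, and $\rho$ is monotone, convex, positively homogeneous, and satisfies $\rho(X+t)=\rho(X)+t$. The main examples are
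$$\mathrm{MSD}_\gamma(X)=\mathbb E[X]+\gamma\,\mathbb E\big[(X-\mathbb E[X])_+\big],\qquad \mathrm{AVaR}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(s)\,ds,$$
with $\gamma\in(0,1]$ and $\alpha\in(0,1)$. We write $\rho_S(X)$ for the risk of the conditional distribution of $X$ given $S$.

A *response* to $x_1$ is a plan with first component $x_1$ that minimizes $\rho_S(Z)$ in every scenario $S$, among plans with that first component. Responses exist when $x_1$ extends to a plan and the set of plans is bounded, because the scenarios separate once $x_1$ is fixed. The bilevel risk program asks for
$$\mathrm{OPT}=\inf\{\rho(Z(x)) : x\text{ is a response}\}.$$
A decision maker who could bind her future selves would instead obtain the *precommitment value*
$$v=\min\{\rho(Z(x)): x\text{ is a plan}\}\le\mathrm{OPT},$$
which is the value of a convex program.

Computing OPT is $\mathcal{NP}$-hard for $\mathrm{MSD}_\gamma$ and $\mathrm{AVaR}_\alpha$ [4]; see also the subsequent work of Eckstein, Eskandani and Fan [5]. However, the leader and the followers in this model face the same costs and use the same risk measure. The reductions of [4] set them in opposition through cancellation between large terms, and they say nothing about relative error. We therefore ask how much of the loss caused by time inconsistency an efficient algorithm can be guaranteed to avoid. For ratios to make sense, we consider the following class.

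> **Problem Class $\mathrm{BLRP}^+(\rho)$: Nonnegative Bilevel Risk Programming**
>
> **Parameter:** A law-invariant coherent risk measure $\rho$.
>
> **Input:** A tree and rational data as above, such that the set of plans is nonempty and bounded and $Z(x)\ge0$ for every plan $x$.
>
> **Output, for ratio $r$:** A decision $x_1$ that extends to a plan, and all of whose responses $x$ satisfy $\rho(Z(x))\le r\cdot\mathrm{OPT}$.

We call $\rho$ *tractable* if, for rational $X$, the value $\rho(X)$ can be computed within $\varepsilon$ in time polynomial in the encoding length of $X$ and in $\log(1/\varepsilon)$. Our algorithmic statements assume tractability. Our hardness statements do not.

The simplest approach is the *naive* one, in the tradition of Strotz [16]: solve the precommitment problem, implement its first stage, and re-optimize when the scenario is revealed. We identify its worst-case ratio $\kappa(\rho)$ and prove that every smaller ratio is $\mathcal{NP}$-hard to achieve. We then show that $\kappa(\rho)$ is finite exactly when $\rho$ is equivalent to an $L^p$ norm on nonnegative variables, and obtain the following values.

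| Risk measure | Threshold $\kappa(\rho)$ |
|---|---|
| $\mathrm{MSD}_\gamma$ | $1+\gamma$ |
| $\mathrm{AVaR}_\alpha$ | $1/\alpha$ |
| Spectral, with distortion $g$ and $g'(0)<\infty$ | $g'(0)$ |
| $\mu\max+(1-\mu)\mathbb E$, $0<\mu\le1$ | $1/\mu+1-\mu$ |
| Mean-semideviation of order $p$, weight $\gamma$ | at most $(1+1/\gamma)^2$ |
| Proportional hazard, $g(t)=t^s$, $0<s<1$ | $\infty$ |
| Entropic value at risk | $\infty$ |

We know of no earlier approximation threshold for this model. The closest quantitative work is by Iancu, Petrik and Subramanian [10], who compare static and nested risk measures up to multiplicative factors on nonnegative costs. Kleinberg, Oren and Raghavan [11] bound the cost ratios of present-biased agents on graphs. Sinha [15] proves additive inapproximability for finite Stackelberg games with entropic risk.

On the analytic side, it is known that exact composability leaves only the expectation and the worst outcome among law-invariant coherent measures [12, 13]. That iterated norms single out the $L^p$ spaces is also a classical theme, associated with generalized Kolmogorov–Nagumo theorems; see [3]. We do not claim that principle as new. Our proof in Section 3 adapts the tensor-power argument by which Aubrun and Nechita [2] characterize multiplicative norms. Our contribution there is to show that this principle decides approximability, with quantitative bounds.

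The sections below proceed as follows:

- Section 2 defines $\kappa(\rho)$ and proves that it is the approximation threshold.
- Section 3 determines when it is finite.
- Sections 4 and 5 evaluate it for MSD, and for AVaR and other spectral measures.
- Section 6 treats longer horizons, and Section 7 concludes.

## 2 The Approximation Threshold of Bilevel Risk Models

We will use the standard bounds $\mathbb E[X]\le\rho(X)\le\max X$. The first follows by realizing $X$ on a uniform space and averaging over its permutations.

Let $X,Y\ge0$ be random variables on a tree $\mathcal T$. We say that $X$ *displaces* $Y$ if
$$\rho_S(X)\le\rho_S\big(\lambda X+(1-\lambda)Y\big)\qquad\text{for all }S\in\mathcal S,\ \lambda\in[0,1]. \tag{1}$$
In other words, a follower who may move freely from $Y$ toward $X$ is willing to go all the way. Define
$$\kappa(\rho,\mathcal T)=\sup\left\{\frac{\rho(X)}{\rho(Y)}: X\text{ displaces }Y\neq0\right\},\qquad \kappa(\rho)=\sup_{\mathcal T}\kappa(\rho,\mathcal T).$$
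Only $X=0$ displaces $Y=0$, so excluding this case loses nothing.

**Proposition 1** *Let $y$ be a plan of a $\mathrm{BLRP}^+(\rho)$ instance on $\mathcal T$, and let $x$ be any response to $y_1$. Then $\rho(Z(x))\le\kappa(\rho,\mathcal T)\,\rho(Z(y))$.*

*Consequently, the naive planner achieves ratio $\kappa(\rho,\mathcal T)$. If $\rho$ is tractable and $\kappa(\rho)<\infty$, then every ratio $r>\kappa(\rho)$ is achievable in polynomial time.*

*Proof.* Each point $\lambda x+(1-\lambda)y$ is a plan with first component $y_1$, and $Z$ is linear. Hence $Z(x)$ displaces $Z(y)$, which gives the inequality. The naive planner uses a plan $y$ with $\rho(Z(y))=v\le\mathrm{OPT}$.

For the last claim, it suffices to find a plan with $\rho(Z(y))\le(1+\varepsilon)v$. First minimize $\mathbb E[Z]$ by linear programming. If the minimum is zero, the minimizer has $Z=0$. Otherwise the minimum is a positive lower bound on $v$ of polynomial encoding length, so an additive error of polynomial encoding length is enough. The ellipsoid method minimizes the convex function $\rho(Z(\cdot))$ over the polytope of plans to such accuracy in polynomial time [7, Section 4.3]. □

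For $\mathrm{MSD}_\gamma$ and $\mathrm{AVaR}_\alpha$ with rational parameters, the naive planner solves only linear programs, so the ratio $\kappa(\rho)$ itself is achieved in polynomial time.

To prove a matching lower bound, we construct instances in which the leader can prevent a displacement only by solving a hard problem. We use the expression $\min\{u_i,1-u_i\}$, a familiar device in bilevel reductions [4, 8], and the following $\mathcal{NP}$-complete problem [6].

> **Problem Class 3SAT**
>
> **Input:** A conjunction of clauses on $n$ Boolean variables, each clause involving three distinct variables.
>
> **Output:** Whether some assignment satisfies every clause.

Given a formula, let $U$ be the set of $u\in[0,1]^n$ for which the literal values $u_i$ or $1-u_i$ in each clause sum to at least $1$. This polytope contains $(\frac12,\dots,\frac12)$. Put
$$\Delta(u)=\sum_{i=1}^n\min\{u_i,1-u_i\}.$$
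A satisfying assignment is a point of $U$ with $\Delta=0$. Conversely,
$$u\in U\text{ and }\Delta(u)<1\quad\Longrightarrow\quad\text{rounding }u\text{ gives a satisfying assignment.} \tag{2}$$
Indeed, suppose that rounding to a nearest binary vector violates a clause. Then each literal of that clause has value at most $\frac12$, and so equals the corresponding term of $\Delta(u)$. These values sum to at least $1$.

**Proposition 2** *Fix $\rho$, a tree $\mathcal T$, and $1\le r<\kappa(\rho,\mathcal T)$. On instances of $\mathrm{BLRP}^+(\rho)$ with tree $\mathcal T$, it is strongly $\mathcal{NP}$-hard to estimate $\mathrm{OPT}$ within a factor $r$. It is also strongly $\mathcal{NP}$-hard to find an $x_1$ with even one response of risk at most $r\cdot\mathrm{OPT}$.*

*Both statements hold with all variables in $[0,1]$, nonnegative cost coefficients, and relatively complete recourse.*

*Proof.* Choose $X$ displacing $Y$ with $\rho(X)>r\rho(Y)$. Then choose $\varepsilon\in(0,1)$ such that
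$$(1-\varepsilon)\rho(X)>r\big(\rho(Y)+2\varepsilon\big), \tag{3}$$
and rational-valued random variables $X',Y'$ with
$$X\le X'\le X+\varepsilon^2,\qquad Y+\varepsilon\le Y'\le Y+2\varepsilon .$$
These choices do not depend on the formula.

The leader chooses $u\in U$ at no cost. In scenario $S$, the follower chooses $\lambda_S\in[0,1]$ and $w^S\in[0,1]^n$, also at no cost, subject to
$$w_i^S\le u_i,\qquad w_i^S\le1-u_i\quad(i=1,\dots,n),\qquad \lambda_S\le\sum_{i=1}^n w_i^S .$$
On a path $\omega\in S$ there are two variables, constrained to equal $\lambda_S$ and $1-\lambda_S$, with unit costs $X'(\omega)$ and $Y'(\omega)$. Thus
$$Z=\lambda_SX'+(1-\lambda_S)Y'\quad\text{on }S,$$
where $\lambda_S$ ranges over $[0,\min\{1,\Delta(u)\}]$. The instance has polynomial size and all the stated properties. Its numerical data come from a fixed finite set.

If the formula is satisfiable, a satisfying assignment $u$ forces $Z=Y'$. Hence $\mathrm{OPT}\le\rho(Y)+2\varepsilon$.

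Now consider any $u\in U$ with $\Delta(u)\ge1$. By monotonicity, translation invariance and (1),
$$\rho_S\big(\lambda X'+(1-\lambda)Y'\big)\ge\rho_S(X)+(1-\lambda)\varepsilon .$$
The feasible choice $\lambda=1$ has conditional risk at most $\rho_S(X)+\varepsilon^2$. Every response therefore has $\lambda_S\ge1-\varepsilon$ in every scenario, and so has risk at least $(1-\varepsilon)\rho(X)$.

If the formula is unsatisfiable, (2) shows that this applies to all $u\in U$. By (3), an estimate of OPT within a factor $r$ decides satisfiability. If the formula is satisfiable, any $u$ with a response of risk at most $r\cdot\mathrm{OPT}$ must have $\Delta(u)<1$, and so rounds to a satisfying assignment. □

**Corollary 3** *If $\rho$ is tractable and $\mathcal P\ne\mathcal{NP}$, then $\kappa(\rho)$ is the infimum of the ratios achievable in polynomial time for $\mathrm{BLRP}^+(\rho)$. In particular, no constant ratio is achievable when $\kappa(\rho)=\infty$.*

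The upper bound holds for every response and the lower bound for the most favorable one. The threshold therefore does not depend on how the followers break ties.

## 3 Risk Measures with a Finite Threshold

Condition (1) involves a whole segment, so it is convenient to compare $\kappa$ with a constant that involves only the endpoints. Let $\bar\kappa(\rho)$ be the supremum of $\rho(X)/\rho(Y)$ over all trees and all $X,Y\ge0$ with $Y\ne0$ such that
$$\rho_S(X)\le\rho_S(Y)\qquad\text{for all }S\in\mathcal S. \tag{4}$$
We omit the argument $\rho$ when it is clear.

**Proposition 4**

*(a) Suppose that in each scenario $\rho_S(X)=\rho_S(Y)$ and at least one of $X,Y\ge0$ is constant. Then $X$ and $Y$ displace each other.*

*(b) $\kappa\le\bar\kappa\le4\kappa$.*

*Proof.* In (a), homogeneity and translation invariance make $\rho_S$ constant on the segment between $X$ and $Y$.

In (b), the first inequality follows by taking $\lambda=0$ in (1). For the second, we show that (4) implies that $X+2Y$ displaces $4Y$. Let
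$$V=\lambda(X+2Y)+(1-\lambda)4Y=\lambda X+(4-2\lambda)Y.$$
Since $V\ge2Y$, we have $\rho_S(X)\le\rho_S(Y)\le\frac12\rho_S(V)$. Moreover,
$$X+2Y=\frac{V+(2-2\lambda)X}{2-\lambda},$$
and therefore
$$\rho_S(X+2Y)\le\frac{1+(1-\lambda)}{2-\lambda}\,\rho_S(V)=\rho_S(V).$$
This proves the displacement, and so $\rho(X)\le\rho(X+2Y)\le4\kappa\rho(Y)$. □

Let $W,X\ge0$ be independent. Form a tree in which the scenario reveals $W$ and the sample path then reveals $X$. By Proposition 4(a), the variables $WX$ and $\rho(X)W$ displace each other. Hence
$$\kappa^{-1}\rho(W)\rho(X)\le\rho(WX)\le\kappa\,\rho(W)\rho(X). \tag{5}$$
For rational $t\in(0,1]$, let $\varphi(t)$ be the risk of the indicator of an event of probability $t$. This function is nondecreasing, and $t\le\varphi(t)\le1$. Applying (5) to two indicators gives
$$\kappa\ge\max\left\{\frac{\varphi(t)^2}{\varphi(t^2)},\ \frac{\varphi(t^2)}{\varphi(t)^2}\right\}. \tag{6}$$
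This bound needs only a tree with three sample paths, of the shape used in [4]: a scenario of probability $t$ that splits in the proportions $t$ and $1-t$, and a second scenario that does not split.

For $p\in[1,\infty]$, let $d_p(\rho)$ be the infimum of $b/a$ over all $a,b>0$ such that
$$a\|X\|_p\le\rho(X)\le b\|X\|_p\qquad\text{for all }X\ge0. \tag{7}$$
We say that $\rho$ is *equivalent to an $L^p$ norm* if $d(\rho)=\inf_p d_p(\rho)$ is finite.

**Proposition 5** *For every law-invariant coherent risk measure,*
$$\max\{\sqrt d,\ d/4\}\le\kappa\le\bar\kappa\le d^2 .$$
*If $\kappa<\infty$, there is a $p\in[1,\infty]$ such that*
$$\kappa^{-1}\|X\|_p\le\rho(X)\le\kappa\|X\|_p\qquad\text{for all }X\ge0. \tag{8}$$

*Proof.* Suppose first that (7) holds and that $X,Y$ satisfy (4). In each scenario, the conditional $L^p$ norm of $X$ is at most $b/a$ times that of $Y$. Hence $\|X\|_p\le(b/a)\|Y\|_p$, and a second application of (7) gives $\rho(X)\le(b/a)^2\rho(Y)$. Thus $\bar\kappa\le d^2$.

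For the remaining claims, assume $\kappa<\infty$. We begin with indicators. By (5), the numbers $e_n=-\ln\varphi(2^{-n})$ satisfy
$$|e_{m+n}-e_m-e_n|\le\ln\kappa .$$
Apply Fekete's lemma to the subadditive sequence $e_n+\ln\kappa$ and the superadditive sequence $e_n-\ln\kappa$. It gives a number $s$ with $|e_n-ns\ln2|\le\ln\kappa$ for all $n$. Since $0\le e_n\le n\ln2$, we have $s\in[0,1]$. Monotonicity of $\varphi$ now yields
$$(2\kappa)^{-1}t^s\le\varphi(t)\le2\kappa\,t^s\qquad\text{for all rational }t\in(0,1].$$
Put $p=1/s$, with $p=\infty$ if $s=0$. Then $\rho$ and $\|\cdot\|_p$ agree on indicators up to the factor $2\kappa$.

Next, let $X\ge0$ take $k$ values, and let $X^{(n)}$ be a product of $n$ independent copies of $X$. This product takes at most $N=(n+1)^k$ values, so it is a sum of at most $N$ nonnegative multiples of indicators. Both $\rho$ and $\|\cdot\|_p$ are monotone and subadditive. Each of them therefore evaluates the sum at between $1$ and $N$ times its largest value on a single term. Since $\|X^{(n)}\|_p=\|X\|_p^n$, it follows that
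$$(2\kappa N)^{-1}\|X\|_p^n\le\rho(X^{(n)})\le2\kappa N\|X\|_p^n .$$
As $N$ is polynomial in $n$,
$$\lim_{n\to\infty}\rho(X^{(n)})^{1/n}=\|X\|_p. \tag{9}$$
On the other hand, repeated use of (5) gives
$$\kappa^{-n}\rho(X)^n\le\rho(X^{(n)})\le\kappa^n\rho(X)^n .$$
Together with (9), this proves (8), and hence $d\le\kappa^2$.

Finally, take $X,Y\ge0$ with $\rho(X)=\rho(Y)=1$. If $W\ge0$ is independent of $(X,Y)$, then $WX$ and $WY$ satisfy (4) on the tree whose scenarios reveal $W$. Hence $\rho(WX)\le\bar\kappa\rho(WY)$. Replacing one factor at a time gives
$$\rho(X^{(n)})\le\bar\kappa^n\rho(Y^{(n)}),$$
and (9) then gives $\|X\|_p\le\bar\kappa\|Y\|_p$. By homogeneity, $d_p\le\bar\kappa$, and $\bar\kappa\le4\kappa$ by Proposition 4(b). □

**Corollary 6** *Let $\rho$ be tractable and assume $\mathcal P\ne\mathcal{NP}$. Then $\mathrm{BLRP}^+(\rho)$ has a polynomial-time constant-ratio algorithm if and only if $\rho$ is equivalent to an $L^p$ norm for some $p\in[1,\infty]$.*

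If $\kappa=1$, then (8) says that $\rho=\|\cdot\|_p$ on nonnegative variables. Translation invariance excludes $1<p<\infty$, because in that range $\|X+t\|_p-t\to\mathbb E[X]$ as $t\to\infty$. So $\kappa>1$ for every $\rho$ other than $\mathbb E$ and $\max$. As a by-product, the hardness conjectured in [4] for polyhedral measures holds for all these law-invariant measures, with a constant gap.

We give three examples.

**Higher-order semideviations.** For $p\in[1,\infty)$ and $\gamma\in(0,1]$, the measure
$$\mathrm{MSD}^{(p)}_\gamma(X)=\mathbb E[X]+\gamma\big\|(X-\mathbb E[X])_+\big\|_p$$
is coherent [14]. For $X\ge0$ we have $(X-\mathbb E[X])_+\le X\le\mathbb E[X]+(X-\mathbb E[X])_+$. Thus (7) holds with $a=\gamma$ and $b=1+\gamma$, and $\kappa\le(1+1/\gamma)^2$.

**Entropic value at risk.** For $\alpha\in(0,1)$, this coherent measure [1] is
$$\rho(X)=\inf_{\theta>0}\theta^{-1}\ln\big(\mathbb E[e^{\theta X}]/\alpha\big).$$
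Let $X$ be the indicator of an event of probability $t<1$, and put $L=\ln(1/t)$. The choice $\theta=L$ gives $\varphi(t)\le\ln(2/\alpha)/L$. For a lower bound, use $\mathbb E[e^{\theta X}]\ge1$ when $\theta\le2L$, and $\mathbb E[e^{\theta X}]\ge e^{\theta/2}$ when $\theta>2L$. This gives $\varphi(t)\ge\min\{\frac12,\ln(1/\alpha)/(2L)\}$. Hence $\varphi(t^2)/\varphi(t)^2\to\infty$ as $t\to0$, and $\kappa=\infty$ by (6).

**Sharpness of the exponents.** Section 5 shows that $\kappa=1/\alpha$ for $\mathrm{AVaR}_\alpha$, whose distance is $d=d_1=1/\alpha$. So the linear lower bound in Proposition 5 has the right order. For the upper bound, take an integer $m\ge2$, put $\delta=m^{-4}$, and let
$$\rho=\left(1-\tfrac1m\right)\mathrm{MSD}^{(2)}_1+\tfrac1m\mathrm{AVaR}_\delta .$$
The Cauchy–Schwarz inequality gives $\mathrm{AVaR}_\delta(X)\le\delta^{-1/2}\|X\|_2$. Thus (7) holds for $p=2$ with $a=\frac12$ and $b=m+2$, so $d\le4m$. Also $\varphi(\delta)\ge1/m$ and $\varphi(\delta^2)\le3\delta$. By (6), $\kappa\ge m^2/3\ge d^2/48$.

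## 4 The Threshold for Bilevel MSD Risk Models

Let $\rho=\mathrm{MSD}_\gamma$. Proposition 5 gives only $\kappa\le(1+\gamma)^2$. We now show that one of these two factors can be removed.

If $h$ is a random variable with $0\le h\le\gamma$, then
$$\mathbb E\big[(1+h-\mathbb E[h])Y\big]=\mathbb E[Y]+\mathbb E\big[h(Y-\mathbb E[Y])\big]\le\rho(Y), \tag{10}$$
with equality for $h=\gamma\mathbf 1_{\{Y>\mathbb E[Y]\}}$. It follows that, for any random variable $f$ and constant $c$,
$$f\le c+\gamma\ \text{ and }\ \mathbb E[(f-c)_+]\le1-c\quad\Longrightarrow\quad\mathbb E[fY]\le\rho(Y)\ \text{ for all }Y\ge0. \tag{11}$$
To see this, take $h=(f-c)_+$ and note that $f\le c+h\le1+h-\mathbb E[h]$.

**Proposition 7** *For $\gamma\in(0,1]$, we have $\kappa(\mathrm{MSD}_\gamma)=\bar\kappa(\mathrm{MSD}_\gamma)=1+\gamma$.*

*Proof.* Here $\varphi(t)=t+\gamma t(1-t)$. Letting $t\to0$ in (6) gives $\kappa\ge1+\gamma$.

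For the upper bound, let $X,Y\ge0$ satisfy (4). Put $A=\{X>\mathbb E[X]\}$ and
$$a=\mathrm P\{A\},\qquad a_S=\mathrm P\{A\mid S\},\qquad c=1-\gamma a,\qquad m_S=\max\{a,a_S\},\qquad w_S=c+\gamma m_S .$$
Then $1\le w_S\le c+\gamma$. By the equality case of (10), $\rho(X)=\mathbb E[(c+\gamma\mathbf 1_A)X]$.

Within scenario $S$, apply (11) to the variable $(c+\gamma\mathbf 1_A)/w_S$ and the constant $c/w_S$. Its two hypotheses hold because $w_S\ge1$ and $w_S\ge c+\gamma a_S$. We obtain
$$\mathbb E[(c+\gamma\mathbf 1_A)X\mid S]\le w_S\rho_S(X)\le w_S\rho_S(Y).$$
Using the equality case of (10) in each scenario, write $\rho_S(Y)=\mathbb E[\eta Y\mid S]$, where $\eta=1+h-\mathbb E[h\mid S]$ on $S$ and $0\le h\le\gamma$. Define $f=w_S\eta/(1+\gamma)$ on $S$. Averaging over the scenarios gives
$$\rho(X)\le(1+\gamma)\,\mathbb E[fY].$$
It remains to check that $f$ and $c$ satisfy the hypotheses of (11).

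Since $\eta\le1+\gamma$, we have $f\le w_S\le c+\gamma$ on $S$, which is the first hypothesis. For the second, fix $S$, and let $D=\{f>c\}$ and $\delta=\mathrm P\{D\mid S\}$. By (10),
$$\mathbb E[\eta\mathbf 1_D\mid S]\le\rho_S(\mathbf 1_D)=\delta(1+\gamma-\gamma\delta).$$
Using also $w_S/(1+\gamma)\ge\frac12$, we find
$$\begin{aligned}
\mathbb E[(f-c)_+\mid S]&\le(w_S-c)\delta-\frac{w_S}{1+\gamma}\,\gamma\delta^2\\
&\le\gamma\left(m_S\delta-\tfrac12\delta^2\right)\le\tfrac12\gamma m_S^2\le\tfrac12\gamma(a+a_S).
\end{aligned}$$
The average of $a_S$ over the scenarios is $a$. Hence $\mathbb E[(f-c)_+]\le\gamma a=1-c$, and (11) gives $\rho(X)\le(1+\gamma)\rho(Y)$. □

## 5 The Threshold for Bilevel AVaR and Spectral Risk Models

Let $g:[0,1]\to[0,1]$ be concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. The associated *spectral* risk measure is given on nonnegative variables by
$$\rho(X)=\int_0^\infty g\big(\mathrm P\{X>z\}\big)\,dz .$$
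Thus $\varphi(t)=g(t)$. We write $g'(0)=\lim_{t\downarrow0}g(t)/t$ and $g(0+)=\lim_{t\downarrow0}g(t)$. The measure $\mathrm{AVaR}_\alpha$ corresponds to $g(t)=\min\{t/\alpha,1\}$.

**Proposition 8** *Let $\rho$ be spectral with distortion $g$.*

*(a) If $g'(0)<\infty$, then $\kappa=\bar\kappa=g'(0)$. In particular, $\kappa(\mathrm{AVaR}_\alpha)=1/\alpha$.*

*(b) If $g(0+)>0$, then $\kappa\le g(0+)^{-2}$.*

*(c) In all other cases, $\kappa=\infty$.*

*Proof.* (a) Letting $t\to0$ in (6) gives $\kappa\ge g'(0)$. Conversely, $g(t)\le g'(0)t$, so $\rho(X)\le g'(0)\mathbb E[X]$ for $X\ge0$. Concavity of $g$ gives $\sum_S\mathrm P\{S\}\rho_S(Y)\le\rho(Y)$, an inequality also found in [10]. Under (4), therefore,
$$\rho(X)\le g'(0)\sum_S\mathrm P\{S\}\rho_S(X)\le g'(0)\sum_S\mathrm P\{S\}\rho_S(Y)\le g'(0)\rho(Y).$$

(b) Here $g(0+)\|X\|_\infty\le\rho(X)\le\|X\|_\infty$ for $X\ge0$, and Proposition 5 applies.

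(c) Suppose that $\kappa<\infty$, and take $p$ as in (8). If $p=1$, then $g'(0)<\infty$. If $p=\infty$, then $g(0+)>0$. So it suffices to rule out $1<p<\infty$.

Let $X_n$ equal $2^{j/p}$ with probability $2^{-j}$, for $j=1,\dots,n$, and $0$ otherwise. Then $\|X_n\|_p=n^{1/p}$. By (8), $g(2^{-j})\ge2^{-j/p}/\kappa$, so
$$\rho(X_n)\ge\sum_{j=1}^n\big(2^{j/p}-2^{(j-1)/p}\big)g(2^{-j})\ge\frac{(1-2^{-1/p})\,n}{\kappa}.$$
For large $n$ this contradicts (8). □

Part (c) covers the proportional-hazard distortions $g(t)=t^s$ with $0<s<1$. It also shows that the treatment of rare events alone does not decide approximability. The measure with $g(t)=\sqrt t$ and the measure $\mathrm{MSD}^{(2)}_1$ agree within a factor of two on every indicator. Yet the first has $\kappa=\infty$ and the second has $\kappa\le4$.

For the simplest family in case (b), we can also find the exact threshold.

**Proposition 9** *If $\rho=\mu\max+(1-\mu)\mathbb E$ with $0<\mu\le1$, then $\kappa=\bar\kappa=1/\mu+1-\mu$.*

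*Proof.* Assume (4), and let $M=\max Y$. Then
$$\mu\max X\le\max_S\rho_S(X)\le M,\qquad \mathbb E[X]\le\sum_S\mathrm P\{S\}\rho_S(Y)\le\mu M+(1-\mu)\mathbb E[Y].$$
Hence
$$\rho(X)\le\big(1+\mu(1-\mu)\big)M+(1-\mu)^2\,\mathbb E[Y]\le(1/\mu+1-\mu)\rho(Y).$$

For the lower bound, take scenarios $S_1,S_2$ of probabilities $t$ and $1-t$, with events $A_i\subset S_i$ of conditional probability $t$. On $S_1$, set $Y=1$ and $X=\mathbf 1_{A_1}/\varphi(t)$. On $S_2$, set $Y=\mathbf 1_{A_2}$ and $X=\varphi(t)$. By Proposition 4(a), $X$ displaces $Y$. As $t\to0$, we have $\varphi(t)\to\mu$, so $\rho(Y)\to\mu$ and $\rho(X)\to1+\mu(1-\mu)$. □

## 6 Thresholds for Multilevel Risk Models

Now fix a number $T\ge3$ of decision stages; the model above has $T=3$. Each node $\nu$ of a scenario tree carries a decision vector, a linear cost, and linear constraints linking its decision to those of its ancestors. We still assume that the plans form a nonempty polytope on which $Z\ge0$. We write $\rho_\nu$ for risk conditional on reaching $\nu$, and $v$ for the precommitment value.

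A *history* at $\nu$ is a choice of decisions at its ancestors that extends to a plan. A *strategy* prescribes, for each node and history, a decision that preserves this extendability. It is *subgame perfect* if each prescribed decision minimizes $\rho_\nu(Z)$, given that the descendants of $\nu$ follow the strategy. Let $\mathrm{OPT}_T$ be the infimum of $\rho(Z)$ over subgame-perfect strategies.

Such strategies exist, by the backward induction of Harris [9], which we recall in our setting. Let $\Gamma_\nu(h)$ be the set of subgame-perfect continuations of a history $h$ in the subtree of $\nu$. Assume inductively that the corresponding maps for the children of $\nu$, if any, have nonempty values and closed graphs.

Let $m(h,y)$ be the largest value of $\rho_\nu(Z)$ when $\nu$ chooses $y$ and each child $\nu'$ continues in $\Gamma_{\nu'}(h,y)$. This function is upper semicontinuous. The permitted decisions $y$ form a slice of a polytope, and so vary continuously with $h$. Hence $M(h)=\inf_y m(h,y)$ is also upper semicontinuous.

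Any deviation can be answered by a continuation attaining $m$. Thus $\Gamma_\nu(h)$ consists of the decisions, with subgame-perfect continuations at the children, for which $\rho_\nu(Z)\le M(h)$. This map has a closed graph. Its values are nonempty, as one sees by taking a limit point along a sequence minimizing $m(h,\cdot)$. This completes the induction.

**Proposition 10**

*(a) If $\bar\kappa<\infty$, every subgame-perfect strategy satisfies $v\le\rho(Z)\le\bar\kappa^{T-2}v$.*

*(b) If $\varphi(t)/t$ tends to a finite limit $\ell$ as $t\to0$, then it is $\mathcal{NP}$-hard to estimate $\mathrm{OPT}_T$ within any factor $r$ with $1\le r<\ell^{T-2}$.*

*Proof.* (a) The lower bound is immediate. For the upper bound, consider a node $\nu$ at stage $j\le T-1$ and a history at $\nu$. Let $X$ be the total cost on its subtree under the strategy, and let $Y$ be the total cost under any feasible continuation. We show by backward induction that
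$$\rho_\nu(X)\le\bar\kappa^{T-1-j}\rho_\nu(Y).$$
Let $X'$ be the cost when $\nu$ takes the decision used for $Y$ and its descendants follow the strategy. Subgame perfection gives $\rho_\nu(X)\le\rho_\nu(X')$.

If $j=T-1$, the leaves minimize their costs, so $X'\le Y$. If $j<T-1$, induction shows that $X'$ and $\bar\kappa^{T-2-j}Y$ satisfy (4), with the children of $\nu$ as scenarios. The definition of $\bar\kappa$ completes the step. Taking $j=1$ proves (a).

(b) Choose rationals $t\in(0,1)$ and $\theta\in(0,\varphi(t))$ such that
$$\theta^{T-2}\varphi(t)>r\,\varphi(t^{T-1}). \tag{12}$$
This is possible because $\varphi(t)^{T-1}/\varphi(t^{T-1})\to\ell^{T-2}$.

The tree contains a path $\nu_1,\dots,\nu_T$, each step of which has conditional probability $t$. After leaving this path, no further costs are incurred. Given a 3SAT formula, the root $\nu_1$ chooses $u\in U$, and we put $q_1=1$.

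For $2\le j\le T-1$, node $\nu_j$ chooses $q_j\in[0,q_{j-1}]$ and pays $\theta^{T-j}(q_{j-1}-q_j)$. It is subject to $1-q_j\le\Delta(u)$, which is imposed with auxiliary variables as in Proposition 2. The leaf $\nu_T$ pays $q_{T-1}$.

A satisfying assignment forces every $q_j$ to equal $1$. So if the formula is satisfiable, then $\mathrm{OPT}_T\le\varphi(t^{T-1})$.

Otherwise $\Delta(u)\ge1$ throughout $U$, by (2). We claim that $\nu_j$ then chooses $q_j=0$ after every history, for $2\le j\le T-1$. If this holds at the later stages, the risk of the costs from $\nu_j$ onward is
$$\theta^{T-j}(q_{j-1}-q_j)+\varphi(t)\,\theta^{T-j-1}q_j .$$
This is strictly increasing in $q_j$, so the claim follows by backward induction. The only payment is then $\theta^{T-2}$, made at $\nu_2$, and $\mathrm{OPT}_T=\theta^{T-2}\varphi(t)$. Inequality (12) provides the required gap. □

**Corollary 11** *Fix $T\ge3$, let $\rho$ be tractable, and assume $\mathcal P\ne\mathcal{NP}$. Then $\mathrm{OPT}_T$ can be estimated within a constant factor in polynomial time if and only if $\rho$ is equivalent to an $L^p$ norm.*

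*The threshold is $(1+\gamma)^{T-2}$ for $\mathrm{MSD}_\gamma$ and $\alpha^{-(T-2)}$ for $\mathrm{AVaR}_\alpha$. More generally, it is $g'(0)^{T-2}$ for a spectral measure with $g'(0)<\infty$.*

*Proof.* If $d<\infty$, then $\bar\kappa<\infty$ by Proposition 5. We can approximate $v$ as in Proposition 1 and apply Proposition 10(a).

If $d=\infty$, then $\kappa=\infty$. Append cost-free deterministic stages to the instances of Proposition 2. Their third-stage variables are determined by the earlier decisions, so subgame-perfect outcomes are responses, and the same gap holds.

For the listed measures, $\bar\kappa=\ell$ by Propositions 7 and 8, so the two parts of Proposition 10 match. □

## 7 Concluding Remarks

The bilevel formulation is designed to let a decision maker anticipate her later changes of mind. Propositions 1 and 2 show that, unless $\mathcal P=\mathcal{NP}$, no polynomial-time method turns this anticipation into a better worst-case ratio than naive re-optimization, even on a fixed tree. This is a statement about guarantees only. Solving the bilevel model may still bring large gains on particular instances.

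Some restriction on the sign of the costs is necessary. If negative costs are allowed, subtracting a suitable constant in Proposition 2 makes even the sign of OPT $\mathcal{NP}$-hard to determine whenever $\kappa>1$.

Several questions remain open. For higher-order semideviations we have shown that the threshold is finite, but have not found its value. When $\kappa=\infty$, it would be useful to know how fast $\kappa(\rho,\mathcal T)$ can grow with the size of the tree. Finally, for $T>3$ our upper bounds concern the optimal value, and we do not claim an efficient construction of subgame-perfect strategies.
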